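# Multi-Group Active Learning without Absolute Errors: Optimal Label Complexity for Every Collection of Groups with Shared Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Known agnostic algorithms for multi-group active learning estimate the absolute error on each group, at a cost that rules out exponential label savings. We show that an improper learner can avoid this cost when the groups share a labeling rule, as subpopulations of one population do. It can also meet a stronger goal: excess error $\epsilon$ over the best hypothesis for *each* group, however the groups overlap.

We determine the label complexity of this goal for every collection of $G$ nonatomic marginals. For noise rate $\nu$ and the hardest class of VC-dimension $d\gtrsim\log(G/\epsilon)$, it is
$$\tilde\Theta\big(P_1(1,\epsilon)+d\,P_1(\nu,\epsilon)+d\,P_2(\nu,\epsilon)\big),$$
up to a constant factor in $\epsilon$. Here $P_1$ and $P_2$ are a linear and a quadratic packing number of the marginals.

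The same algorithm uses $\tilde O(Gd(\nu^2/\epsilon^2+\theta\nu/\epsilon))$ labels when the disagreement coefficients are at most $\theta$. For a population together with any VC family of subgroups of mass at least $\gamma$, it uses $\tilde O((d+d_{\mathcal G})(\nu^2/\epsilon^2+1/\epsilon)/\gamma)$ labels, where $d_{\mathcal G}$ is the dimension of the family. When $\nu\le1/d$, we show that order $Gd\nu^2/\epsilon^2$ labels can be necessary even for the weaker worst-group objective.

## 1 Introduction

Active learning is attractive for multi-group problems because the groups that a classifier neglects are often those with few labels. Rittler and Chaudhuri [1] began the theory of this problem and identified an obstacle. Disagreement-based methods measure differences between errors, whereas the worst-group error also depends on absolute errors. Their algorithm estimates these with about $G/\epsilon^2$ extra labels. Zhang and Zhou [2] lowered the extra cost to $G\nu/\epsilon^2$ and proved it necessary for proper learners. Even at $\epsilon=\nu/10$, it is of order $G/\epsilon$.

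These bounds also grow linearly in $G$. The motivating applications, such as rare subtypes of a disease, involve overlapping subsets of one population, and there may be exponentially many of them. For such groups it has not been known what active learning can save.

We answer this question under an assumption that holds automatically for subpopulations: the conditional law of the label given the instance is the same in every group. The marginals are arbitrary, and group identity is hidden at test time. We obtain three results.

1. **A characterization for every collection of marginals** (Theorems 1 and 2). Two packing numbers determine the cost of competing with the best hypothesis on every group. They account for overlap, and for the places where noise is allowed to lie.
2. **No cost for absolute errors** (Corollaries 1 and 2). With bounded disagreement coefficients, error $1.1\nu$ on all groups takes a number of labels polylogarithmic in $1/\nu$. For a population and its subgroups, the leading term is smaller than the passive one by a factor $\nu$, for every VC class.
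3. **Optimality for the worst-group objective** (Theorem 3). At low noise, the product $Gd$ in our bound cannot be improved even for the objective of [1].

Our learner is improper. Like the algorithm of [1], it has access to the marginals. It is also given an upper bound on the noise rate. We study labels only and make no claim about running time.

## 2 Related Work

### 2.1 Multi-Group Learning

Collaborative learning minimizes the worst error over several distributions that can be sampled on demand [3, 4]. Multi-group PAC learning instead asks for near-optimal error on each of many overlapping subpopulations [5]. Tosh and Hsu [6] solve the latter problem with sleeping experts, following [7]. Recent work gives oracle-efficient algorithms [8] and fast rates under margin conditions [9]. All of these results are passive.

Hanashiro, Shetty and Jaillet [10] show that, under bounded noise, a passive learner must either test or learn each distribution. Theorem 3 has the same form, in the active agnostic setting.

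**Table 1.** Label complexities for $\nu\ge\epsilon$, with logarithms omitted. The rows for [1, 2] allow labels to differ between groups; the other rows do not.

| Setting | Guarantee | Labels |
|---|---|---|
| Passive subpopulations [6] | each group | $\log(G\lvert\mathcal H\rvert)/(\gamma\epsilon^2)$ |
| Active [1] | worst group | $Gd\theta^2\nu^2/\epsilon^2+G/\epsilon^2$ |
| Active [2] | worst group | $(d+G)\theta\nu^2/\epsilon^2+G\nu/\epsilon^2$ |
| Theorems 1 and 2 (tight) | each group | $P_1(1,\epsilon)+dP_1(\nu,\epsilon)+dP_2(\nu,\epsilon)$ |
| Corollary 1 | each group | $Gd(\nu^2/\epsilon^2+\theta\nu/\epsilon)$ |
| Corollary 2 | each group | $(d+d_{\mathcal G})(\nu^2/\epsilon^2+1/\epsilon)/\gamma$ |

### 2.2 Active Learning

For one distribution, disagreement-based methods use $\tilde O(\theta d(1+\nu^2/\epsilon^2))$ labels [11], and order $d\nu^2/\epsilon^2$ labels are necessary [12]. Hanneke [13] removed $\theta$ from the leading term by isolating a small region that carries the variance. We use that idea, but find one region that is small under all groups at once.

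Our subroutine combines the Prod update [14] with a minimax choice of action, as in Blackwell approachability and [15]. Our lower bounds adapt the soft-covering argument of information theory [16] to adaptive queries.

## 3 Preliminaries

### 3.1 Learning Problem

Let $D_1,\dots,D_G$ be distributions on a standard Borel space $\mathcal X$. Labels lie in $\{0,1\}$, and $\mathbb P(y=1\mid x)$ is the same unknown function in every group. Write $\mathbb E_g$ for expectation in group $g$. Let $\pi=\frac1G\sum_gD_g$ and $p_g=dD_g/d\pi$. All integrals are against $\pi$, and all functions are measurable.

A randomized classifier $f:\mathcal X\to[0,1]$ has error $L_g(f)=\mathbb E_g|f(x)-y|$. Given a class $\mathcal H$ of VC-dimension at most $d\ge1$, put $\nu_g=\inf_{h\in\mathcal H}L_g(h)$. The goal is
$$L_g(\hat f)\le\nu_g+\epsilon\qquad\text{for every }g.\tag{1}$$
This implies the worst-group guarantee
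$$\max_gL_g(\hat f)\le\inf_{h\in\mathcal H}\max_gL_g(h)+\epsilon.\tag{2}$$
Without shared labels, (1) can be impossible, as two groups with the same marginal and opposite labels show.

We take $\epsilon\le1/2$ and give the learner a number $\nu\in[\epsilon,1]$ with $\max_g\nu_g\le\nu$. For instance, $\nu$ may be the larger of $\epsilon$ and the noise rate of [1].

Let $\rho_g(h,h')=D_g(h\ne h')$, let $B_g(h,r)$ be a $\rho_g$-ball in $\mathcal H$, and let $\Delta(V)$ be the set on which members of $V$ disagree. Define
$$\theta=\max\Big\{1,\ \max_g\sup_{h\in\mathcal H}\sup_{r\ge2\nu+\epsilon}\frac{D_g(\Delta(B_g(h,r)))}{r}\Big\}.$$

### 3.2 Active Learning Model

The learner knows the marginals and adaptively requests labels. Each request returns an independent draw of $y$ given $x$. Our algorithm queries only points drawn from densities with respect to $\pi$. Our lower bounds allow queries at arbitrary points, subject to a fixed budget. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $G$, $1/\epsilon$ and $1/\delta$, where $\delta$ is the failure probability.

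### 3.3 Packing Numbers

Let $\mathcal E_r$ be the set of functions $b:\mathcal X\to[0,1]$ with $\mathbb E_gb\le r$ for all $g$. These are the possible error profiles of a classifier whose error is at most $r$ on every group.

**Definition 1.** A *$(\nu,\epsilon)$-configuration* consists of $b\in\mathcal E_\nu$, functions $u_g:\mathcal X\to[0,1]$, and weights $\lambda_g\ge0$ such that $\mathbb E_g[bu_g]\ge\epsilon$ whenever $\lambda_g>0$. With suprema over configurations, define
$$P_1(\nu,\epsilon)=\sup\Big\{\sum_g\lambda_g:\ \sum_g\lambda_g\,bu_g\le1\text{ pointwise}\Big\},$$
$$P_2(\nu,\epsilon)=\sup\Big\{\sum_g\lambda_g:\ \sum_g\lambda_g\,u_g^2\le1\text{ pointwise}\Big\}.$$

Here $b$ specifies where the noise lies, and $u_g$ is a signal within the noise that is worth $\epsilon$ to group $g$. A query reveals information of order $bu_g$ about a sparse signal, and of order $u_g^2$ about a weak bias.

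**Proposition 1.** Both packing numbers are nondecreasing in $\nu$ and nonincreasing in $\epsilon$, and $P_j(t\nu,t\epsilon)\le P_j(\nu,\epsilon)$ for $t\ge1$. Suppose $\max_gp_g\le\sum_gw_gp_g$ for weights $w_g\ge0$ of total $\Gamma$. Then, for $\epsilon\le\nu\le1$,
$$\frac1\epsilon\le P_1(\nu,\epsilon)\le\frac\Gamma\epsilon,\qquad\frac{\nu^2}{\epsilon^2}\le P_2(\nu,\epsilon)\le\frac{\Gamma\nu^2}{\epsilon^2}.$$
One can always take $\Gamma=G$.

## 4 Challenges in Avoiding Absolute Errors

Suppose two groups have disjoint supports, $h$ is better on the first, and $h'$ is better on the second. To choose between $h$ and $h'$, a proper learner must find out which group has the larger error. This depends on labels where the two hypotheses agree, which is the obstacle in [1]. An improper learner can simply follow $h$ on the first support and $h'$ on the second.

Overlap prevents such a gluing. A change at one point affects every group that covers it, with very different weights. A region that is small for one group may be most of another. Moreover, labeling each group separately wastes the information that the groups share.

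However, the Bayes classifier is at least as good as every hypothesis on every group, so no group has to be traded against another. More generally, each decision our algorithm makes would be easy if the error profile of its current classifier were known. These profiles form a convex set. The minimax theorem therefore supplies a decision that is good against all of them for any fixed weighting of the constraints. Labels are needed only to update the weights.

## 5 General Agnostic Learning with Shared Labels

### 5.1 An Agnostic Algorithm

The query distributions come from duality. For a fixed $\tau>0$, write $\operatorname{cl}(a,q)=\min\{1,a/(\tau q)\}$, taken to be $1$ where $q=0$. Then
$$a=\tau q\operatorname{cl}(a,q)+(a-\tau q)_+.\tag{3}$$

**Lemma 1.** Let $b\in\mathcal E_r$ and $\tau>0$.

(a) There is $q\ge0$ with $\int q=P_1(r,\tau)+1$ and $\int b\,(p_g-\tau q)_+\le\tau$ for all $g$.

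(b) There is $q\ge0$ with $\int q=P_2(r,\tau)+1$ such that, for all $g$,
$$\int q\operatorname{cl}(bp_g,q)^2\le1\qquad\text{and}\qquad\int(bp_g-\tau q)_+\le\tau.$$

Each epoch has a deterministic reference classifier $\bar f$ and an error bound $r$. Put $z=\mathbb 1[y\ne\bar f(x)]$. For $q\ge0$, a function $F(x,z)$ and a profile $e'$, write
$$\langle F\rangle_{e'}=\int q\,\big[e'F(\cdot,1)+(1-e')F(\cdot,0)\big].$$

The subroutine below takes a convex set $\mathcal S$ of decisions and finitely many payoffs $F_i(s)$, $i\in I$. Each payoff is a function of $(x,z)$ with values in $[-\frac12,\frac12]$, and is affine in $s\in\mathcal S$. Set $K=\lceil\log_2(2/\epsilon)\rceil$ and $\delta'=\delta/(3K)$.

> **Procedure** $\mathrm{Bet}(q,\mathcal S,(F_i))$
>
> Set $N=\int q$, $T=\lceil16N\ln(4|I|/\delta')\rceil$, and $W_i=1$ for all $i$. For $t=1,\dots,T$:
>
> 1. Choose $s_t\in\mathcal S$ such that $\sum_iW_i\langle F_i(s_t)\rangle_{e'}\le\frac NT\sum_iW_i$ for all $e'\in\mathcal E_r$.
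> 2. Draw $x$ with density $q/N$ and query its label.
> 3. Multiply each $W_i$ by $1+F_i(s_t)(x,z)$.
>
> Return $\frac1T\sum_ts_t$.

An epoch first finds a query density that covers the errors of $\bar f$. It then isolates a small region outside which $\bar f$ needs no correction. Finally, it corrects $\bar f$ inside that region.

> **Algorithm 1**
>
> For each $g$, let $\mathcal H_g\subseteq\mathcal H$ be a smallest $\epsilon/2$-cover under $\rho_g$. Set $f_0=0$. For $k=1,\dots,K$:
>
> 0. Set $\tau=2^{-k}/10$, $r=3\nu+4\cdot2^{-k}$ and $\bar f=\mathbb 1[f_{k-1}>1/2]$. Put
> $$V_g=\{h\in\mathcal H_g:\rho_g(h,\bar f)\le2r\},\qquad\phi_h=\mathbb 1[h\ne\bar f],$$
> $$R_g=\bigcup_{h\in V_g}\{h\ne\bar f\},\qquad a_g=p_g\mathbb 1_{R_g}.$$
>
> 1. **Scout.** Obtain $q_1$ by whichever option makes Steps 1 and 2 cheaper.
>    - (i) Set $q_1=1+\sum_ga_g/\tau$.
>    - (ii) Take $q_0$ from Lemma 1(a) for the function $1\in\mathcal E_1$, and put $N_0=\int q_0$. Let $\mathcal S$ consist of tuples $(q,\sigma_1,\dots,\sigma_G)$ with $q\ge0$, $\int q=P_1(r,\tau)+1$, $0\le\sigma_g\le1$ and $p_g(1-\sigma_g)\le\tau q$. Run Bet with density $q_0$ and payoffs
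>    $$F_g=\tfrac14\big(\operatorname{cl}(p_g,q_0)\,\sigma_gz-1/N_0\big).$$
>    Let $q_1$ be the first component of the output.
>
> 2. **Isolate.** Run Bet with density $q_1$, decisions $b\in\mathcal E_{4r}$, and payoffs
> $$F_{g,h}=\tfrac13\operatorname{cl}(a_g,q_1)\,\phi_h(1-b)(z-\tfrac14),\qquad h\in V_g.$$
> Call the output $\bar b$.
>
> 3. **Resolve.** Take $q_2$ from Lemma 1(b) for $\bar b\in\mathcal E_{4r}$. Run Bet with density $q_2$, decisions $\phi:\mathcal X\to[0,1]$, and payoffs
> $$F_{g,h}=\tfrac14\operatorname{cl}(\bar bp_g,q_2)\,(\phi_h-\phi)(2z-1),\qquad h\in V_g.$$
> Call the output $\bar\phi$.
>
> 4. Let $f_k$ flip the prediction $\bar f(x)$ with probability $\bar b(x)\bar\phi(x)$.
>
> Return $f_K$.

### 5.2 Guarantees

Let $\ell_0=\ln(2GK/\delta)$, $\ell=d\ln(2/\epsilon)+\ell_0$ and $\epsilon'=\epsilon/640$. The three theorems are proved in the Appendix.

**Theorem 1.** For all marginals and all classes of VC-dimension at most $d$, Algorithm 1 satisfies (1) with probability at least $1-\delta$. It uses
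$$O\Big(K\min\big\{\ell_0P_1(1,\epsilon')+\ell P_1(\nu,\epsilon'),\ \ell G\theta\nu/\epsilon\big\}+K\ell P_2(\nu,\epsilon')\Big)$$
labels.

Proposition 1 with $\Gamma=G$ gives the following.

**Corollary 1.** Guarantee (1), and hence (2), is attainable with $\tilde O\big(Gd(\nu^2/\epsilon^2+\theta\nu/\epsilon)\big)$ labels.

At $\epsilon=\nu/10$ this is $\tilde O(Gd\theta)$, whereas the bounds of [1, 2] are at least of order $G/\nu$.

For nonatomic marginals, the output can be made deterministic without further labels, by rounding on cells as in [8]. Partition $\mathcal X$ into cells of mass at most $\epsilon^2/\ln(2G/\delta)$ under every group. Compare $f_K$ with an independent uniform threshold on each cell. By Hoeffding's inequality, with probability $1-\delta$ no group's error grows by more than $\epsilon$.

### 5.3 Comparison to Lower Bounds

The next theorem holds for any given nonatomic marginals; they are not chosen to be hard.

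**Theorem 2.** There are universal constants $c,C>0$ with the following property. Let $D_1,\dots,D_G$ be nonatomic, $\epsilon\le\nu$, and $d\ge C\ln(2G/\epsilon)$. There is a class with $|\mathcal H|\le2^d$ for which every learner attaining (1) with accuracy $\epsilon/10$ and probability $4/5$, whenever $\max_g\nu_g\le\nu$, needs at least
$$c\Big(P_1(1,\epsilon)+\frac{d\,P_1(\nu,\epsilon)}{\ln(2/\epsilon)}+d\,P_2(\nu,\epsilon)\Big)$$
labels. This holds even when the labels are a deterministic function of $x$.

Let $\Lambda_d(\nu,\epsilon)$ be the optimal label complexity for the given marginals, at $\delta=1/5$, in the worst case over classes of VC-dimension at most $d$. Put
$$\Psi_d(\nu,\epsilon)=P_1(1,\epsilon)+dP_1(\nu,\epsilon)+dP_2(\nu,\epsilon).$$
For nonatomic marginals, $10\epsilon\le\min\{\nu,1/2\}$ and $d\ge C\ln(2G/\epsilon)$, the two theorems give
$$\tilde\Omega\big(\Psi_d(\nu,10\epsilon)\big)\ \le\ \Lambda_d(\nu,\epsilon)\ \le\ \tilde O\big(\Psi_d(\nu,\epsilon/640)\big).$$
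The first term of $\Psi_d$ is the cost of locating errors, and it carries no factor $d$. The other two are the costs of finding a sparse signal and a weak bias among those errors.

## 6 Learning over Subpopulations

Suppose the groups are the conditional distributions $D(\cdot\mid A)$ for sets $A$ in a possibly infinite family of VC-dimension $d_{\mathcal G}$. Assume $D(A)\ge\gamma$ for each of them.

**Corollary 2.** If $\mathcal X$ belongs to the family, (1) is attainable with
$$\frac{d+d_{\mathcal G}}{\gamma}\Big(\frac{\nu^2}{\epsilon^2}+\frac1\epsilon\Big)\operatorname{polylog}\frac1{\gamma\epsilon\delta}$$
labels. If the family is nested, the factor $1/\gamma$ can be replaced by $\log(2/\gamma)$.

*Proof.* By [17], the family has a $\gamma\epsilon/3$-cover under $D$ whose size has logarithm $O(d_{\mathcal G}\log(2/(\gamma\epsilon)))$. Every group is within total variation distance $\epsilon/3$ of a member of this cover. It therefore suffices to apply Theorem 1 to the cover with accuracy $\epsilon/3$.

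In the first case, include $\mathcal X$ in the cover. Its density, divided by $\gamma$, dominates all the others, so $\Gamma=1/\gamma$ is admissible in Proposition 1. In the nested case, give weight $2$ to the largest set of the cover in each dyadic range of masses. This gives $\Gamma=O(\log(2/\gamma))$. ∎

A passive learner sampling from $D$ can need order $d\nu/(\gamma\epsilon^2)$ examples for a single group of mass $\gamma$. Corollary 2 saves a factor $\nu$ in this leading term, with no condition on disagreement coefficients. Some condition on the groups is needed for this saving.

**Example 1.** Let $\gamma\le1/2$. Take $G=\lfloor1/(2\gamma\nu)\rfloor$ groups, each consisting of a common core of mass $\gamma(1-\nu)$ and a private part of mass $\gamma\nu$. Let $b$ indicate the union of the private parts, and let $u_g$ equal $\epsilon/\nu$ on the $g$th private part and $0$ elsewhere. The weights $\lambda_g=\nu^2/\epsilon^2$ show that $P_2(\nu,\epsilon)=\Omega(\nu/(\gamma\epsilon^2))$. By Theorem 2, the factor $\nu$ cannot be saved for these groups.

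## 7 The Worst-Group Objective

For objective (2), the bound of [2] is additive in $d$ and $G$ but pays for absolute errors. Ours is multiplicative and does not. A learner must incur one of these two costs.

**Theorem 3.** Let $\nu\le1/2$, $\epsilon\le\nu/4$ and $d\ge C\ln(2G/\epsilon)$. There are $G$ marginals and a class with $|\mathcal H|\le2^d$ and $\theta=1$ for which the following holds. Suppose a learner attains (2) with accuracy $\epsilon/10$ and probability $4/5$ whenever the labels are shared and $\inf_h\max_gL_g(h)\le\nu$. Then it needs at least
$$\frac{G\min\{d\nu^2,\nu\}}{100\,\epsilon^2}$$
labels.

Thus, when $d\nu\le1$, the leading term of Corollary 1 is optimal even for (2). When $d\nu>1$, the bound of [2] can be the better one for that objective.

## 8 Conclusion

With shared labels, an improper active learner never has to estimate absolute errors. For the hardest class of a given dimension, two packing numbers of the marginals determine the cost of serving every group. Our characterization does not cover $\nu\ll\epsilon$, where exact group realizability may allow further savings. It also remains open to attain it with an ERM oracle, or from a limited unlabeled sample.

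## 9 Appendix

We use three standard results.

- **Covering [17].** Under any distribution, a class of VC-dimension $d$ contains an $\alpha$-cover of size $\exp(O(d\log(2/\alpha)))$.
- **Minimax [18].** Suppose a function on a product of two convex sets is affine in each argument. If one set is compact and the function is continuous in that argument, then infimum and supremum can be exchanged.
- **Splitting [19].** Given finitely many finite nonatomic measures and nonnegative functions $\psi_1,\dots,\psi_J$ summing to $1$, there is a partition $X_1,\dots,X_J$ such that $\mu(X_j)=\int\psi_j\,d\mu$ for each given measure $\mu$ and each $j$.

### 9.1 Packing Numbers and Query Densities

**Proof of Proposition 1.** Monotonicity is immediate. Replacing $b$ by $b/t$ gives the scaling inequality. For the lower bounds, take $b=\nu$ and $u_1=\epsilon/\nu$, and put all weight on group $1$.

For $P_1$, any admissible configuration satisfies
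$$\epsilon\sum_g\lambda_g\le\int\sum_g\lambda_gp_gbu_g\le\int\max_gp_g\le\Gamma.$$
For $P_2$, Cauchy–Schwarz gives $\epsilon^2\le\nu\,\mathbb E_g[bu_g^2]$ whenever $\lambda_g>0$. Hence
$$\epsilon^2\sum_g\lambda_g\le\nu\int b\max_gp_g\le\nu\sum_gw_g\mathbb E_gb\le\Gamma\nu^2.\qquad∎$$

**Proof of Lemma 1.** In cases (a) and (b), respectively, define
$$\mathcal U_g=\{v:0\le v\le b,\ \mathbb E_gv\ge\tau\},\qquad\mathcal U_g=\{v:0\le v\le1,\ \mathbb E_g[b\sqrt v]\ge\tau\}.$$
These sets are closed, bounded and convex in $L^2(\pi)$. The convex hull $\mathcal U$ of their union is therefore weakly compact.

Let $N$ be the relevant packing number plus one. No element $\sum_gw_gv_g$ of $\mathcal U$ is at most $1/N$ almost everywhere. Otherwise, after changes on a null set, the weights $\lambda_g=Nw_g$ would give a packing of total weight $N$, with $u_g=v_g/b$ in (a) and $u_g=\sqrt{v_g}$ in (b).

Strictly separate $\mathcal U$ from the closed convex set $\{v:v\le1/N\}$. That set is unbounded below, so the separating function $q$ is nonnegative. Normalize it so that $\int q=N$. Then
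$$\int qv>1\qquad\text{for every }v\in\textstyle\bigcup_g\mathcal U_g.$$
If $\mathcal U$ is empty, take $q=N$.

(a) For $0\le v\le b$, the function $v/\max\{1,\int qv\}$ is not in $\mathcal U_g$. Thus $\mathbb E_gv\le\tau+\tau\int qv$. Taking $v=b\,\mathbb 1[p_g>\tau q]$ proves the claim.

(b) Put $u=\operatorname{cl}(bp_g,q)$ and $Q=\int qu^2$. The function $u^2/\max\{1,Q\}$ is not in $\mathcal U_g$, and $\tau qu\le bp_g$. Therefore
$$\tau Q\le\mathbb E_g[bu]\le\tau\max\{1,\sqrt Q\}.$$
This forces $Q\le1$ and $\mathbb E_g[bu]\le\tau$. Finally, $(bp_g-\tau q)_+\le bp_gu$. ∎

### 9.2 Guarantees for the General Algorithm

Let $e(x)=\mathbb P(z=1\mid x)$ be the true error profile of $\bar f$.

**Lemma 2.** Suppose that for each $e'\in\mathcal E_r$ there is $s\in\mathcal S$ with $\langle F_i(s)\rangle_{e'}\le0$ for all $i$. Then Bet is well defined. If $e\in\mathcal E_r$, then with probability at least $1-\delta'$,
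$$\frac1T\sum_{t=1}^T\big\langle F_i(s_t)-2F_i(s_t)^2\big\rangle_e\le\frac18\qquad\text{for all }i.$$

*Proof.* The set $\mathcal E_r$ is convex and weak-* compact in $L^\infty(\pi)$. The function $\sum_iW_i\langle F_i(s)\rangle_{e'}$ is affine in each argument and continuous in $e'$. By the minimax theorem and the hypothesis,
$$\inf_s\max_{e'}\sum_iW_i\langle F_i(s)\rangle_{e'}\le0.$$
So $s_t$ exists. Because the procedure allows slack, the normalized weights can be rounded to a finite net before $s_t$ is chosen. All choices then range over finite sets, and no measurability issue arises.

In each round, the conditional expectation of $\sum_iW_i$ grows by a factor at most $1+1/T$. Its final expectation is thus at most $3|I|$. With probability $1-\delta'/2$, every final $W_i$ is at most $6|I|/\delta'$.

For $F\ge-1/2$, we have $1/(1+F)\le1-F+2F^2$. Put
$$A_{i,t}=\frac1N\sum_{j\le t}\big\langle F_i(s_j)-2F_i(s_j)^2\big\rangle_e.$$
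Then $\exp(A_{i,t})/W_{i,t}$ is a supermartingale starting at $1$, where $W_{i,t}$ is the weight after round $t$. With probability $1-\delta'/2$, its final value is at most $2|I|/\delta'$ for all $i$.

On both events, $A_{i,T}\le2\ln(4|I|/\delta')$. Multiplying by $N/T$ proves the claim. ∎

**Lemma 3.** Suppose $L_g(\bar f)\le r$ for all $g$. With probability at least $1-3\delta'$, the epoch returns $f_k$ with $L_g(f_k)\le L_g(h)+10\tau$ for all $g$ and all $h\in V_g$.

*Proof.* The assumption says that $e\in\mathcal E_r$. We check the hypothesis of Lemma 2 in each step, and work on the event that its conclusion holds.

*Scout.* We claim that
$$\int e\,(a_g-\tau q_1)_+\le5\tau\qquad\text{for all }g.\tag{4}$$
Under option (i), the left side is zero. Under option (ii), write $u=\operatorname{cl}(p_g,q_0)$. Given $e'\in\mathcal E_r$, take $q$ from Lemma 1(a) for $e'$, and set $\sigma_g=1-\min\{1,\tau q/p_g\}$, with $\sigma_g=0$ where $p_g=0$. This decision lies in $\mathcal S$, and
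$$\int q_0u\sigma_ge'\le\frac1\tau\int e'(p_g-\tau q)_+\le1.$$
Hence $\langle F_g\rangle_{e'}\le0$.

For any decision, put $Y=\int q_0u\sigma_ge$. Then $\langle F_g\rangle_e=(Y-1)/4$. Since $N_0\ge1$, we also have $\langle F_g^2\rangle_e\le(Y+1)/16$. Thus $\langle F_g-2F_g^2\rangle_e\ge(Y-3)/8$, and Lemma 2 gives $Y\le4$ for the averaged decision $(q_1,\bar\sigma_1,\dots,\bar\sigma_G)$. By the constraint defining $\mathcal S$ and by (3),
$$\int e\,(p_g-\tau q_1)_+\le\int e\,p_g\bar\sigma_g\le4\tau+\int(p_g-\tau q_0)_+\le5\tau.$$
Since $a_g\le p_g$, this proves (4).

*Isolate.* Given $e'\in\mathcal E_r$, the decision $b=\mathbb 1[e'>1/4]$ is at most $4e'$, so it lies in $\mathcal E_{4r}$. It makes every expected payoff nonpositive.

Put $w=\operatorname{cl}(a_g,q_1)\phi_h(1-b)\in[0,1]$. Checking $z=0$ and $z=1$ gives
$$F_{g,h}-2F_{g,h}^2\ge\frac w3\Big[(z-\tfrac14)-\tfrac23(z-\tfrac14)^2\Big]\ge\frac w9(2z-1).$$
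The last expression is affine in $b$. Lemma 2 therefore yields
$$\int q_1\operatorname{cl}(a_g,q_1)\,\phi_h(1-\bar b)(2e-1)\le\frac98.$$
Now use $p_g\phi_h=a_g\phi_h$, the decomposition (3), the inequality $2e-1\le e$, and (4). This gives
$$\int p_g\phi_h(1-\bar b)(2e-1)\le\frac98\tau+5\tau\le7\tau.\tag{5}$$

*Resolve.* Given $e'$, the decision $\phi=\mathbb 1[e'>1/2]$ makes every expected payoff nonpositive. This is the Bayes classifier, which serves all groups at once.

Lemma 1(b) gives $2\langle F_{g,h}^2\rangle_e\le1/8$ for every decision. By Lemma 2,
$$\int q_2\operatorname{cl}(\bar bp_g,q_2)(\phi_h-\bar\phi)(2e-1)\le1.$$
Combining this with (3) and Lemma 1(b),
$$\int\bar bp_g(\phi_h-\bar\phi)(2e-1)\le2\tau.\tag{6}$$

Flipping $\bar f$ with probability $\psi(x)$ lowers its error on group $g$ by $\int p_g\psi(2e-1)$. Hence
$$L_g(f_k)-L_g(h)=\int p_g(\phi_h-\bar b\bar\phi)(2e-1).$$
This is the sum of the left sides of (5) and (6), so it is at most $9\tau$. ∎

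**Proof of Theorem 1.** Let $h_g$ minimize $L_g$ over $\mathcal H_g$, so that $L_g(h_g)\le\nu_g+\epsilon/2$. We show by induction that
$$L_g(f_k)\le L_g(h_g)+2^{-k}\qquad\text{for all }g.$$
The case $k=0$ is trivial. Rounding at $1/2$ at most doubles the error. Thus, in epoch $k$,
$$L_g(\bar f)\le2\nu+\epsilon+4\cdot2^{-k}\le r.$$
Also $\rho_g(h_g,\bar f)\le L_g(h_g)+L_g(\bar f)\le2r$, so $h_g\in V_g$. Lemma 3 completes the induction. Since $2^{-K}\le\epsilon/2$, guarantee (1) holds with probability at least $1-3K\delta'=1-\delta$.

We now count labels. The logarithm in Bet is $O(\ell_0)$ in Step 1. By the covering bound, it is $O(\ell)$ in Steps 2 and 3. Since $2^k\le4/\epsilon$ and $\nu\ge\epsilon$,
$$\frac{4r}{\tau\nu}=120\cdot2^k+\frac{160}\nu\le\frac{640}\epsilon.$$
Proposition 1 gives $P_j(4r,\tau)\le P_j(\nu,\epsilon')$ and $P_1(1,\tau)\le P_1(1,\epsilon')$. Step 3 therefore costs $O(\ell P_2(\nu,\epsilon'))$. Under option (ii), Steps 1 and 2 cost $O(\ell_0P_1(1,\epsilon')+\ell P_1(\nu,\epsilon'))$.

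For option (i), take any $h\in V_g$. Then $V_g\subseteq B_g(h,4r)$ and $R_g\subseteq\Delta(V_g)\cup\{h\ne\bar f\}$. Hence $D_g(R_g)\le(4\theta+2)r$. Since $r/\tau\le160\nu/\epsilon$, we get $\int q_1=O(G\theta\nu/\epsilon)$. Summing over the $K$ epochs completes the proof. ∎

### 9.3 Lower Bounds

We hide a hypothesis in the noise so that even its presence is hard to detect. Set
$$M=2\lceil2/\epsilon\rceil,\qquad\xi=\frac\epsilon{100},\qquad n_0=\frac{dG}{\epsilon^2},\qquad m=\frac{\xi^4}{100dG},\qquad J=2^{\lfloor d/2\rfloor}.$$

**Definition 2.** A *template* consists of a partition of $\mathcal X$ into at most $(M+1)^{G+1}$ pieces, a function $e\le1/2$ whose values are nonnegative multiples of $1/M$, and functions $\omega_g:\mathcal X\times[M]\to[0,1]$. The functions $e$ and $\omega_g(\cdot,j)$ are constant on each piece.

Split every piece into $\lceil G/m\rceil$ *cells* of equal $\pi$-mass. Since $p_g\le G$, every cell $c$ has $D_g(c)\le m$. The cell carries a symbol $U_c\in[M]$, and all its points have the label $y_c=\mathbb 1[U_c\le Me_c]$. We strengthen the learner by letting a query reveal the symbol of its cell. Under the *null law*, the symbols are independent and uniform.

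Fix $g$. Given null symbols, draw independent bits $h_c\sim\operatorname{Ber}(\omega_g(c,U_c))$, and view $h=(h_c)$ as a classifier. Define the following.

- $\mu_g$ is the law of $h$, and $Q_{g,h}$ is the conditional law of the symbols given $h$. Both are product measures.
- $Z_c(U_c,h_c)$ is the ratio of the joint law of $(U_c,h_c)$ to the product of its marginals.
- The *cost* of seeing symbol $j$ in cell $c$ is $\kappa_g(c,j)=\ln\mathbb E_{h\sim\mu_g}Z_c(j,h_c)^2\ge0$.
- The *advantage* is $\alpha_g=\sum_cD_g(c)\,\mathbb E[h_c(2y_c-1)]$.

A *transcript* lists the distinct queried cells and their symbols. It is *$g$-cheap* if its total cost is at most $d/20$. We write $\mathbf 0$ for the constant classifier.

**Lemma 4.** Let $d\ge C\ln(2G/\epsilon)$ for a sufficiently large universal $C$. For each template and each $g$, there is a list $\mathcal C_g$ of $J$ classifiers in the support of $\mu_g$ with the following property.

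Suppose an algorithm makes at most $n_0$ queries, and its transcript is $g$-cheap with probability at least $1/2$ under the null law. Draw $h$ uniformly from $\mathcal C_g$, and draw the symbols from $Q_{g,h}$. With probability at least $1/4$, all of the following hold, where $\hat f$ is the output.

(a) $|L_{g'}(\mathbf 0)-\mathbb E_{g'}e|\le\xi$ for all $g'$.

(b) $L_g(h)\le L_g(\mathbf 0)-\alpha_g+\xi$.

(c) $L_g(\hat f)\ge L_g(\mathbf 0)-5\xi$.

*Proof.* Let $f_c$ be the $D_g$-average of a classifier $f$ on cell $c$. Then
$$L_g(\mathbf 0)-L_g(f)=\sum_cD_g(c)f_c(2y_c-1).\tag{7}$$
Draw the $J$ entries of the list independently from $\mu_g$. We show that it has each of three properties with probability at least $0.9$.

*(I) Statements (a) and (b) together fail with probability at most $0.01$.* Averaged over the list, the pairs $(U_c,h_c)$ are independent and have the joint law defined above. Hoeffding's inequality bounds the averaged failure probability by $(2G+1)\exp(-\xi^2/(2m))\le0.001$. Now apply Markov's inequality.

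*(II) The signals are nearly orthogonal.* Define $\zeta_h(c)=\mathbb E_{Q_{g,h}}y_c-e_c$, and use the inner product $(\cdot,\cdot)$ of $L^2(D_g)$. Under $\mu_g$, the coordinates of $\zeta_h$ are independent, have mean zero, and lie in $[-1,1]$. By Hoeffding's inequality, all pairs of distinct entries satisfy $(\zeta_h,\zeta_{h'})\le\xi^2/2$, except with probability at most $J^2\exp(-\xi^4/(8m))\le0.1$.

*(III) The list covers every cheap transcript.* For a transcript, let $Z_h$ be the product of $Z_c(U_c,h_c)$ over its cells. Put $B=\exp(d/20)$. We require
$$\frac1J\sum_{h\in\mathcal C_g}\min\{Z_h,B\}\ge0.7\tag{8}$$
for every $g$-cheap transcript of length at most $n_0$.

Fix such a transcript. Under $h\sim\mu_g$, we have $\mathbb EZ_h=1$ and $\mathbb EZ_h^2\le B$. Since $(Z-B)_+\le Z^2/(4B)$, it follows that $\mathbb E\min\{Z_h,B\}\ge3/4$. By Hoeffding's inequality, (8) fails with probability at most $\exp(-J/(200B^2))$.

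We have $J/B^2\ge\frac12\exp(d/5)$. The logarithm of the number of transcripts is at most $n_0\ln(1+M\cdot\#\text{cells})$, which is bounded by a fixed polynomial in $d$, $G$ and $1/\epsilon$. A union bound proves (III) when $C$ is large.

Fix a list with all three properties. For a classifier $f$, call an entry $h$ *matched* if $(f,\zeta_h)\ge\xi$. If $j$ entries are matched, then (II) and $\|f\|\le1$ give
$$j\xi\le\Big\|\sum_{h\text{ matched}}\zeta_h\Big\|\le\sqrt{j+j^2\xi^2/2}.$$
Thus $j\le2/\xi^2$.

Fix the algorithm's internal randomness. The probability of a transcript under $Q_{g,h}$ is then its null probability times $Z_h$, and the transcript determines $\hat f$. For a cheap transcript, (8) gives
$$\frac1J\sum_{h\text{ not matched to }\hat f}Z_h\ge0.7-\frac{2B}{\xi^2J}\ge0.66,$$
when $C$ is large. Sum over cheap transcripts and average over the internal randomness. The planted $h$ is unmatched with probability at least $0.33$.

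Now condition on the internal randomness, the transcript, and an unmatched $h$. The unqueried symbols remain independent and keep their laws under $Q_{g,h}$. The queried cells have total mass at most $n_0m\le\xi$. Because $e\le1/2$, the conditional mean of (7) for $\hat f$ is at most
$$2(\hat f,\zeta_h)+2\xi\le4\xi.$$
By Hoeffding's inequality, (7) exceeds $5\xi$ with conditional probability at most $\exp(-\xi^2/(2m))\le0.01$. Together with (I), statements (a)–(c) hold with probability at least $0.31$. ∎

**Proof of Theorem 2.** We treat the three terms separately. In each case, choose a configuration whose total weight $|\lambda|=\sum_g\lambda_g$ is at least half the packing number. Write $\lfloor\cdot\rfloor_M$ for rounding down to a multiple of $1/M$, which loses at most $\epsilon/4$. In the two templates below, the pieces are the level sets of $(e,v_1,\dots,v_G)$.

*Template for $P_2(\nu,\epsilon)$.* By the splitting theorem, there is a set $A$ such that, for all $g$,
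$$D_g(A)=\mathbb E_gb,\qquad\mathbb E_g[\mathbb 1_Au_g]=\mathbb E_g[bu_g].$$
Put $e=\frac12\mathbb 1_A$ and $v_g=\lfloor\mathbb 1_Au_g\rfloor_M$. Where $v_g>0$, set
$$\omega_g(c,U_c)=\tfrac12\big(1+v_g(c)(2y_c-1)\big),\tag{9}$$
and elsewhere set $\omega_g=0$. Where $v_g>0$, we have $Z_c=1+v_g(c)(2y_c-1)(2h_c-1)$. Therefore
$$\kappa_g=\ln(1+v_g^2)\le v_g^2,\qquad\alpha_g=\tfrac12\mathbb E_gv_g.$$
Put $\beta=1$.

*Template for $P_1(\nu,\epsilon)$.* Put $e=\lfloor b/2\rfloor_M$ and $v_g=\lfloor bu_g/2\rfloor_M\le e$. Set $\omega_g(c,j)=\mathbb 1[j\le Mv_g(c)]$. The expected cost of a uniform symbol is the binary entropy of $v_g(c)$, which is at most $v_g(c)\ln(3M)$. Also $\alpha_g=\mathbb E_gv_g$. Put $\beta=\ln(3M)$.

*Using the templates.* In both cases, $\mathbb E_ge\le\nu/2$ for all $g$, and $\alpha_g\ge\epsilon/4$ whenever $\lambda_g>0$. Moreover, for a uniform symbol $U$,
$$\sum_g\lambda_g\,\mathbb E\,\kappa_g(c,U)\le\beta\qquad\text{in every cell }c.$$
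Include $\mathbf 0$ and all the lists of Lemma 4 in $\mathcal H$.

Suppose the learner's budget is $n\le d|\lambda|/(40\beta)$. Proposition 1 gives $n\le n_0$. Under the null law, each newly queried cell has a fresh uniform symbol. Hence some $g$ with $\lambda_g>0$ has expected total cost at most $n\beta/|\lambda|\le d/40$. By Markov's inequality, the transcript is $g$-cheap with probability at least $1/2$.

Apply Lemma 4. With probability at least $1/4$, the labeling satisfies $\max_{g'}L_{g'}(\mathbf 0)\le\nu/2+\xi\le\nu$, and
$$L_g(\hat f)-L_g(h)\ge\epsilon/4-6\xi>\epsilon/10.$$
Thus the learner fails with probability at least $1/4$ on some admissible deterministic labeling. This proves the two terms containing $d$.

*The term $P_1(1,\epsilon)$.* Put $v_g=\lfloor bu_g\rfloor_M$. Split $\mathcal X$ into $X_0,\dots,X_{M-1}$ so that each part has a $1/M$ share of every measure $D_g(\,\cdot\cap\{v_g=j/M\})$. For $0\le t<M$, define
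$$A_{g,t}=\bigcup_i\{x\in X_i:(i+t)\bmod M<Mv_g(x)\}.$$
Then $D_g(A_{g,t})=\mathbb E_gv_g\ge3\epsilon/4$ whenever $\lambda_g>0$. Include the indicators of these sets in $\mathcal H$.

Choose $g$ with probability $\lambda_g/|\lambda|$, and choose $t$ uniformly. Any fixed point lies in $A_{g,t}$ with probability $\sum_g\lambda_gv_g(x)/|\lambda|\le1/|\lambda|$.

On the all-zero labeling, the learner outputs $\hat f$ with $\max_g\mathbb E_g\hat f\le\epsilon/10$ with probability at least $4/5$. If $n\le|\lambda|/2$, each such run misses $A_{g,t}$ with probability at least $1/2$. The learner then behaves identically on the realizable labeling $\mathbb 1_{A_{g,t}}$, where its error on group $g$ is at least $3\epsilon/4-\epsilon/10$. It therefore fails with probability at least $2/5$ on some realizable labeling.

Altogether $|\mathcal H|\le1+2GJ+GM\le2^d$. The largest of the three bounds is at least a third of their sum, which proves the theorem. ∎

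**Proof of Theorem 3.** Let $D_g$ be uniform on disjoint intervals $X_g$. Choose $A_g\subset X_g$ with $D_g(A_g)=\nu$, and put $A=\bigcup_gA_g$. Use template (9) with $e=\frac12\mathbb 1_A$ and $v_g=(\epsilon/\nu)\mathbb 1_{A_g}$. Its pieces are the sets $A_g$ and the complement of $A$. Then
$$\alpha_g=\epsilon/2,\qquad\kappa_g\le(\epsilon/\nu)^2\,\mathbb 1_{A_g}.$$
Let $\mathcal H$ be the union of the lists from Lemma 4. All its members vanish outside $A$, so $\theta=1$.

Outside $A$, replace the template's zero labels by independent coins. In world $0$, these have mean $\beta_0=(\nu/4)/(1-\nu)$. World $g$ is the same, except that on $X_g\setminus A$ the mean is
$$\beta_1=\frac{\nu/4+\epsilon/2}{1-\nu}<\frac12.$$
Setting the output to zero outside $A$ cannot increase any error, so we assume that the learner does this. For such classifiers, the errors $L'$ in world $g$ and the template's errors $L$ satisfy
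$$L'_{g'}(f)=L_{g'}(f)+\nu/4+(\epsilon/2)\,\mathbb 1[g'=g].$$

Suppose $n\le G\min\{d\nu^2,\nu\}/(100\epsilon^2)$. Run the learner in world $0$ with null symbols. Some $X_g$ receives at most $n/G$ queries in expectation. The expected cost for this $g$ is at most $d/100$, so the transcript is $g$-cheap with probability at least $0.8$.

Still with null symbols, compare world $0$ with world $g$. By the chain rule, the Kullback–Leibler divergence between the two runs is at most
$$\frac nG\cdot\frac{(\beta_1-\beta_0)^2}{\beta_1(1-\beta_1)}\le\frac nG\cdot\frac{8\epsilon^2}\nu\le0.08.$$
By Pinsker's inequality, the transcript is $g$-cheap with probability at least $0.6$ in world $g$. Lemma 4 therefore applies to the algorithm that runs the learner and simulates the coins of world $g$ itself.

The planted $h$ vanishes outside $A_g$. On the event of Lemma 4, which has probability at least $1/4$,
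$$\max_{g'}L'_{g'}(h)\le\frac{3\nu}4+2\xi\le\nu,\qquad L'_g(\hat f)\ge\frac{3\nu}4+\frac\epsilon2-6\xi.$$
The gap is at least $\epsilon/2-8\xi>\epsilon/10$. Thus the learner fails with probability at least $1/4$ on some admissible instance with shared labels. ∎
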